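# Federated Unlearning: the Limits of Containing Departure Cascades

Claude

*Autonomous unpublished manuscript*

## Abstract

Unlearning a client can hurt other clients, who may then ask to be unlearned as well. We determine how far any federated unlearning (FU) mechanism can contain this process. Consider $n$ clients with bounded convex losses in dimension $d$ and a mechanism with excess loss $\varepsilon$. A client may leave once its loss has risen by more than $\tau$. Fewer than a small multiple of $\varepsilon n/d$ requests can be served without any further departure. Beyond a large multiple of $\varepsilon n/d$, every sufficiently accurate certified mechanism can be reduced to a fraction $\tau/(1+\tau)+o(1)$ of its clients, and this fraction is exact. In particular, when $d\ge n$, one request can bring down the federation, and no mechanism does asymptotically better in the worst case than plain retraining. Payments do stop the collapse: after $k$ requests, the optimal total compensation is $\Theta(\min\{k/\varepsilon,n\})$.

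## 1 Introduction

Data protection law lets a participant withdraw from a trained model. In federated learning (FL), the server then has to publish a model that no longer reflects the departed client and still serves the others. Because client data are heterogeneous, the new model is better for some of them and worse for others.

Shao et al. [1] measured these side effects through three metrics: verification, global stability and local fairness. Their motivating concern was that badly affected clients will leave, until little of the federation remains. Their metrics, however, describe a single request.

**Side effects feed back.** Each induced departure is a new unlearning request with side effects of its own. Later work proposes sharding and incentives against such cascades [2, 4, 5]. It leaves open whether cascades are a defect of particular algorithms or a consequence of forgetting itself. The server has many defenses. It can regularize, randomize, ignore influential clients during training, or favor endangered clients once departures begin. We therefore ask:

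***Q:*** *Can an accurate FU mechanism keep a few requests from emptying the federation, and if not, what does it cost to hold the federation together?*

**Contributions.**

1. **A collapse theorem.** For every accurate certified mechanism, $O(1+\varepsilon n/d)$ requests can start a cascade that leaves about $\tau n/(1+\tau)$ clients (Theorem 5.3). The server may have unlimited memory and computation. The result covers every $(\alpha,\delta)$ certificate with $\delta<1-\tau$, and it fails at $\delta=1-\tau$.
2. **Matching guarantees.** The number of requests is tight up to a constant factor, and the surviving fraction is asymptotically exact (Theorems 5.1 and 5.2).
3. **The price of containment.** A penalized mechanism stops every cascade with a total payment independent of $n$ and $d$. Above the threshold, its payment and its local fairness are both minimax optimal up to constants (Theorems 6.1 and 6.2).

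## 2 Related Work

**Cascades in FU.** The closest works are the following. Ding et al. [3] find cascaded revocation in a game among users, and [4] designs retention incentives. Shao et al. [2] analyze a Stackelberg game in which payments counter withdrawals. FedShard [5] is a sharded mechanism that is shown to mitigate cascaded leaving. These works analyze particular mechanisms or payoff models. We know of no earlier lower bound on cascades that applies to all mechanisms. Outside unlearning, loss-driven attrition is studied in [6] and defection during training in [7]. Our departure rule is a threshold model in the tradition of [8].

**Limits of Unlearning.** Certified unlearning and deletion capacity were developed in [9, 10]. The lower bounds in [11, 12] concern the excess risk after a given number of deletions. Other work treats adaptive or strategic requests [13, 14], collateral damage from specific algorithms [15], and privacy risks for undeleted users [16]. In our setting every published model is accurate, and the number of deletions is an outcome of the mechanism.

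**Stability and Fairness.** Theorem 5.1 is a short application of the exponential mechanism [17, 18] and of the accuracy bound used in simulated annealing [19]. Theorem 6.1 uses a convex transformation of client losses, as in fair and tilted risk minimization [20, 21]. Its proof compares optimality conditions, as in stability analysis [22] and in externality bounds for welfare rules [23]. Bagging gives a related square-root bound on average over the deleted point [24], whereas our deletions are worst-case. The collapse proof borrows additive secret sharing [25] and the pruning of faulty expanders [26].

## 3 Preliminaries

**Federated Learning (FL).** An *instance* consists of a nonempty compact convex set $W\subset\mathbb R^d$ and continuous convex losses $f_i:W\to[0,1]$ for the clients $i\in\mathcal N=\{1,\dots,n\}$. Heterogeneity is unrestricted. For nonempty $R\subseteq\mathcal N$, let $F_R=|R|^{-1}\sum_{i\in R}f_i$. Ties between minimizers are broken lexicographically.

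**Federated Unlearning (FU).** A *history* $H=(J_1,\dots,J_t)$ lists disjoint sets of departed clients, and $R(H)$ is the set that remains. A *mechanism* assigns a distribution $\mathcal M(H)$ on $W$ to every instance and every history with $R(H)\neq\emptyset$. The original model has law $\mathcal M(\emptyset)$, so the mechanism also controls training.

**Definition 3.1 (Certification).** A mechanism is *$(\alpha,\delta)$-certified* if there are reference laws $\mathcal M^\circ(H)$, depending only on $W$, $H$ and $(f_i)_{i\in R(H)}$, such that
$$\mathcal M(H)(E)\le e^\alpha\,\mathcal M^\circ(H)(E)+\delta\qquad\text{for all Borel }E\subseteq W.$$
It is *exact* if $\alpha=\delta=0$.

The usual certificates [9, 10] imply this condition. Ours is one-sided, concerns one published model at a time, and lets the reference know who left and when.

***Setting.*** Throughout, $0<\varepsilon\le1/2$, $0<\tau<1$, and $k$ is an integer with $1\le k\le n/2$.

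## 4 Cascade Metrics

As in [1], losses are averaged over the randomness of the mechanism. The change in the loss of client $i$ is
$$\Delta_i(H)=\mathbb E_{\mathcal M(H)}f_i-\mathbb E_{\mathcal M(\emptyset)}f_i .$$

### 4.1 Verification, Stability and Fairness

**Definition 4.1 (Metrics $V,S,Q$).** Write $R=R(H)$, and let $\bar\Delta$ be the average of $\Delta_i(H)$ over $R$. Then
$$V=\mathbb E_{\mathcal M(H)}F_R-\min_WF_R,\qquad S=\mathbb E_{\mathcal M(H)}F_{\mathcal N}-\min_WF_{\mathcal N},\qquad Q=\frac1{|R|}\sum_{i\in R}|\Delta_i(H)-\bar\Delta|.$$
A mechanism is *$\varepsilon$-accurate* if $V\le\varepsilon$ for every instance and history, including the empty history.

These are the metrics of [1], except that $Q$ is measured from the deployed original model rather than from the minimizer of $F_{\mathcal N}$. The fairness constraint P4 of [1] also uses the deployed model.

### 4.2 Retention

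A remaining client is *harmed* at $H$ if $\Delta_i(H)>\tau$. This is a violation of that fairness constraint.

**Definition 4.2 (Cascade and Retention).** A history $(J_1,\dots,J_t)$ is a *$k$-cascade* if $|J_1|\le k$ and, for $1\le j<t$, every client in $J_{j+1}$ is harmed at $(J_1,\dots,J_j)$. The *retention* $\mathrm{Ret}_k(\mathcal M)$ is the minimum of $|R(H)|/n$ over all instances and all $k$-cascades $H$.

Withdrawal is thus a right of harmed clients, and a guarantee has to hold whichever of them exercise it. Section 5.3 treats clients who always leave as soon as a private tolerance is exceeded.

### 4.3 Compensation

**Definition 4.3 (Compensation).** After a first request $H=(J)$, let
$$\mathrm{Pay}=\sum_{i\notin J}(\Delta_i(H)-\tau)_+ .$$

This is the least total transfer, in units of loss, after which no client is harmed. Paying it ends the cascade at once.

## 5 Theoretical Analysis on Cascades in FU

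We first give two guarantees and then show that neither can be substantially improved. All proofs are in the appendix.

### 5.1 Achievable Retention

**Theorem 5.1 (Few Requests).** There is a deterministic, exact, $\varepsilon$-accurate mechanism under which no first request of size $k\le\tau\varepsilon n/(2d)$ harms any client. For such $k$, it has $\mathrm{Ret}_k=1-k/n$.

**Theorem 5.2 (Retraining).** The mechanism that always publishes the minimizer of $F_{R(H)}$ has
$$\mathrm{Ret}_k\ge\frac{\tau}{1+\tau}\Big(1-\frac kn\Big).$$

### 5.2 Unavoidable Collapse

**Theorem 5.3 (Collapse).** Fix $\tau,\gamma\in(0,1)$, $\alpha\ge0$ and $0\le\delta<1-\tau$. There is a constant $C=C(\tau,\gamma,\alpha,\delta)$ with the following property. If
$$n,\ d,\ 1/\varepsilon\ \ge C\qquad\text{and}\qquad k\ge C\,\varepsilon n/d,\tag{1}$$
then every $\varepsilon$-accurate, $(\alpha,\delta)$-certified mechanism has
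$$\mathrm{Ret}_k\le\frac{\tau}{1+\tau}+\gamma .$$
This holds already for affine losses on a polytope. If $d\ge n\ge C$ and $\varepsilon\le 1/C$, one may take $k=1$.

**Remark 5.4.** The three theorems have the following consequences.

- *Two regimes.* Fix $\tau,\alpha,\delta$, and let $n,d\to\infty$ and $\varepsilon,k/n\to0$. The best possible retention tends to $1$ if $kd/(\varepsilon n)\to0$. It tends to $\tau/(1+\tau)$ if $kd/(\varepsilon n)\to\infty$. For $\tau=0.1$, ten clients in eleven are lost.
- *Tolerant clients.* A single request can remove about half of the federation even when $\tau=0.99$.
- *Cost of safety.* A mechanism with small excess loss can avoid collapse after one request only if that loss is of order at least $d/n$.

The proof has to overcome three defenses. First, the server can try to rebuild the old model from the remaining data. We therefore split the information that determines who was well served into secret shares held by other clients. Second, the server can spend its accuracy budget on neutralizing some clients in advance. We place the clients on an expander, so that these firebreaks cannot enclose the cascade. Third, the identities of those who leave reveal deleted data to the server. Lemma C.4 shows that this leak does not help it protect the next clients in line.

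### 5.3 Robustness and Sharpness

Suppose that client $i$ has a fixed tolerance $\tau_i\ge\tau$ unknown to the server. In the *threshold dynamics*, all remaining clients with $\Delta_i>\tau_i$ leave in each round after the first request. Every such run is a cascade, so Theorems 5.1 and 5.2 apply. Collapse persists as well.

**Theorem 5.5 (Threshold Dynamics).** In the setting of Theorem 5.3, suppose that (1) holds with $C\lceil\log_2n\rceil^3$ in place of $C$. For every $\varepsilon$-accurate, $(\alpha,\delta)$-certified mechanism, there are an instance, tolerances $\tau_i\in\{\tau,1\}$ and a first request of size at most $k$ for which the threshold dynamics leave at most $(\tau/(1+\tau)+\gamma)n$ clients.

The condition $\delta<1-\tau$ cannot be relaxed.

**Proposition 5.6.** In every dimension, some $\varepsilon$-accurate, $(0,1-\tau)$-certified mechanism has $\mathrm{Ret}_k=1-k/n$ for all $k\le\varepsilon n/2$.

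Accuracy alone therefore allows $\varepsilon n/2$ safe departures. The obligation to forget is what divides this number by $d$.

## 6 Optimizing FU under Cascades

### 6.1 Containment by Compensation

Above the threshold, no choice of models prevents collapse. We can still choose the models so that compensation is cheap.

**FU Mechanism Design.** At every history, including the empty one, publish the minimizer over $W$ of
$$\sum_{i\in R(H)}\big(f_i(w)+\varepsilon f_i(w)^2\big).\tag{2}$$
This is a convex federated objective. Each client only multiplies its gradient by $1+2\varepsilon f_i(w)$.

**Theoretical Analysis.** The penalty acts on losses rather than on parameters, so its guarantee does not involve the dimension.

**Theorem 6.1.** Mechanism (2) is exact and $\varepsilon$-accurate. After any first request $J$ with $|J|\le k$, it satisfies $\sum_{i\notin J}\Delta_i^2\le k/(2\varepsilon)$ and
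$$\mathrm{Pay}\le\min\Big\{\frac{k}{8\varepsilon\tau},\,n\Big\},\qquad Q\le\min\Big\{\sqrt{\frac{k}{\varepsilon n}},\,1\Big\},\qquad S\le\varepsilon+\frac kn .$$

**Theorem 6.2 (Optimality).** Fix $\tau$, $\alpha$ and $\delta<1-\tau$. There are constants $c,C>0$ such that, whenever (1) holds, every $\varepsilon$-accurate mechanism obeys the following bounds.

1. If it is $(\alpha,\delta)$-certified, some instance and first request of size at most $k$ give $\mathrm{Pay}\ge c\min\{k/\varepsilon,n\}$.
2. If it is exact, some instance and first request of size at most $k$ give $Q\ge c\min\{\sqrt{k/(\varepsilon n)},1\}$.

### 6.2 Discussion

Take $k=1$, $d\ge n$ and $\varepsilon=n^{-1/2}$. Under mechanism (2), the values of $V$, $S$ and $Q$ after the request all tend to zero, uniformly over instances. Theorem 5.3 nevertheless applies. Small one-request metrics therefore do not certify that a federation will survive.

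Section 5.2 of [1] states the bound $2V+Q\ge\min F_R-|R|^{-1}\sum_{i\in R}\min f_i$, which suggests that heterogeneity forbids such small values. That bound does not hold as stated. With losses $(w-1)^2$, $(w+1)^2$ and $w^2$, removing the third client leaves the minimizer at $0$. Then $V=Q=0$, while the right side equals $1$. We use no theorem of [1].

## 7 Conclusion

For bounded convex losses, an accurate federation can absorb on the order of $\varepsilon n/d$ unlearning requests. Beyond that scale, its optimal worst-case retention falls to $\tau/(1+\tau)$, which retraining already achieves. A total payment of order $k/\varepsilon$ prevents the fall and cannot be reduced. It remains open to find the dependence of the threshold on $\tau$, and to identify natural data distributions on which long cascades occur.

## A Proof of Theorem 5.1

Let $d'\le d$ be the affine dimension of $W$. The case $d'=0$ is trivial. Put $\beta=d/\varepsilon$, and let $\mu_R$ have density proportional to $e^{-\beta F_R}$ on $W$. The mechanism publishes the mean $w_R$ of $\mu_R$, where $R=R(H)$. It is deterministic and exact.

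**Accuracy.** Translate a minimizer of $F_R$ to the origin. Let $\psi=F_R-\min F_R$ and $I(\beta)=\int_We^{-\beta\psi}$. For $0<t\le1$ we have $tW\subseteq W$ and $\psi(tw)\le t\psi(w)$, so $I(\beta/t)\ge t^{d'}I(\beta)$. Thus $\beta^{d'}I(\beta)$ is nondecreasing. Its logarithmic derivative gives $\mathbb E_{\mu_R}\psi\le d'/\beta\le\varepsilon$. By Jensen's inequality, $\psi(w_R)\le\varepsilon$.

**Harm.** If at most $k$ clients have left, then $|F_R-F_{\mathcal N}|\le k/n$ on $W$. Hence $\mu_R\ge\rho\,\mu_{\mathcal N}$ with $\rho=e^{-2\beta k/n}$. It follows that $w_R=\rho w_{\mathcal N}+(1-\rho)z$ for some $z\in W$. Convexity gives
$$f_i(w_R)-f_i(w_{\mathcal N})\le1-\rho\le\frac{2dk}{\varepsilon n}\le\tau.\qquad\blacksquare$$

## B Proof of Theorem 5.2

Let $R_t$ and $w_t$ be the remaining set and the model after $t$ requests of a cascade. Define
$$\Phi(R,w)=\sum_{i\in R}\big(f_i(w_0)+\tau-f_i(w)\big).$$
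By optimality, $\Phi(R_1,w_1)\ge\Phi(R_1,w_0)\ge\tau(n-k)$. For $t\ge1$, the clients that leave next contribute negative terms to $\Phi(R_t,w_t)$. Inductively, $\Phi(R_{t+1},w_t)\ge\Phi(R_t,w_t)>0$, so $R_{t+1}\neq\emptyset$, and reoptimizing can only increase $\Phi$. Every term is at most $1+\tau$. Therefore $(1+\tau)|R_t|\ge\tau(n-k)$ for all $t\geq1$. $\blacksquare$

## C Proof of Theorem 5.3

### C.1 Parameters

We use the existence of bounded-degree expanders. There are absolute constants $g\ge2$ and $0<h\le1$ such that, for every $m\ge1$, some graph $G$ on $[m]$ has maximum degree at most $g$ and
$$e(X,[m]\setminus X)\ge h|X|\qquad\text{whenever }|X|\le m/2 .$$
Here $e(X,Y)$ counts the edges between $X$ and $Y$. Random cubic graphs give this for all large even $m$ [27]. Attach a pendant vertex for odd $m$, and use paths for the finitely many remaining sizes.

Let $\lambda=\min\{\gamma,1-\tau-\delta\}/10$. Let $q$ be the least positive integer for which $\pi:=e^\alpha/(\lambda q)$ satisfies
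$$g^2\,2^g\,\pi^{h/(2g)}\le1/5.\tag{3}$$
In particular, $\pi\le1/5$. Set $C=64g^3q^2/(h\lambda^3)$, which is $O(e^{2\alpha}\lambda^{-5})$.

The construction has an integer parameter $L\ge1$. Theorem 5.3 needs only $L=1$, and a larger $L$ is used in Appendix D. Assume that (1) holds with $CL^3$ in place of $C$, and put
$$m=\min\Big\{\Big\lfloor\frac d{4gq^2L^2}\Big\rfloor,\Big\lfloor\frac{\lambda n}{qL}\Big\rfloor\Big\},\qquad M=mL,\qquad b=\Big\lfloor\frac{\lambda n}{qM}\Big\rfloor,\qquad\kappa=\min\{k,b\}.$$
All four are positive integers. Since $\lfloor x\rfloor\ge x/2$ for $x\ge1$, we have $M\kappa\ge\min\{dk/(8gq^2L),\ \lambda n/(2q)\}$. Consequently
$$\frac{\varepsilon n}{M\kappa}\le\frac{8gq^2}{\lambda CL^2}=\frac{h\lambda^2}{8g^2L^2}.\tag{4}$$

Let $\Gamma$ be the graph on $[m]\times[L]$ in which two vertices are adjacent when their first coordinates are adjacent in $G$. It has $M$ vertices and maximum degree at most $gL$. We write $u\sim v$ for adjacency in $\Gamma$. When $L=1$, we have $\Gamma=G$.

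### C.2 The Instances

**Shares.** Each vertex $u$ of $\Gamma$ has an index set
$$E_u=\{(*,u)\}\cup\{(v,a,u):v\sim u,\ a\in\mathbb Z_q\}.$$
These sets are disjoint. An instance is specified by a *share* $s_e\in\mathbb Z_q$ for each index $e$. The *secret* of $u$ is $\sigma_u=\sum_{e\in E_u}s_e\in\mathbb Z_q$.

**Models.** A model consists of a probability vector $x_e$ on $\mathbb Z_q$ for each index, a probability vector $p_u$ on $\mathbb Z_q$ for each vertex, and a scalar $y\in[0,1]$. The polytope $W$ is cut out by the constraints
$$1-p_u\Big(\sum_{e\in E_u}a_e\Big)\le\sum_{e\in E_u}\big(1-x_e(a_e)\big)\qquad\text{for all }u\text{ and all }(a_e)\in\mathbb Z_q^{E_u}.\tag{5}$$
It does not depend on $s$, and $y$ varies freely of the other coordinates. The number of coordinates is at most $Mq(gLq+2)+1\le4gq^2L^2m\le d$. Pad with zero coordinates if necessary.

Write $\mathrm{err}_e=1-x_e(s_e)$. The model in which every $x_e$ is the point mass at $s_e$ and every $p_u$ is the point mass at $\sigma_u$ satisfies (5). Indeed, both sides vanish for $(a_e)=(s_e)$, and otherwise the right side is at least $1$.

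**Clients.** There are four kinds of clients, with labels that do not depend on $s$.

| Clients | Number | Loss |
|---|---|---|
| Requesters of $u$, for each vertex $u$ | $\kappa$ | $\mathrm{err}_{(*,u)}$ |
| Block $(v,a)$, for each vertex $v$ and $a\in\mathbb Z_q$ | $b$ | $(1-2\lambda)(1-p_v(a))+\frac{\lambda}{gL}\sum_{u\sim v}\mathrm{err}_{(v,a,u)}+\lambda y$ |
| Group $B$ | $\lceil(\frac\tau{1+\tau}+2\lambda)n\rceil$ | $\theta(1-y)$ |
| Group $A$ | all others | $(\tau+\lambda)y$ |

The requesters and blocks together contain at most $2\lambda n$ clients. Since $n\ge1/\lambda$,
$$n-|A|\le\Big(\frac\tau{1+\tau}+5\lambda\Big)n<n.\tag{6}$$
Define $\theta$ by
$$\theta|B|=(\tau+\lambda)|A|+\lambda qMb-\lambda bm/8 .$$
The right side is nonnegative. It is at most $|B|$, because $|A|\le n/(1+\tau)$ and $qMb\le\lambda n$. Thus all losses are affine with values in $[0,1]$.

Since $\sum_a(1-p_v(a))=q-1$, the total loss is
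$$nF_{\mathcal N}=\text{const}+\kappa\sum_u\mathrm{err}_{(*,u)}+\frac{\lambda b}{gL}\sum_{(v,a,u)}\mathrm{err}_{(v,a,u)}+\frac{\lambda bm}8\,y.\tag{7}$$
Its minimum equals the constant, attained at the point-mass model with $y=0$.

We call $(u,\sigma_u)$ the *key block* of $u$. By (6), it suffices to find a cascade at whose end group $A$ is harmed.

### C.3 Additional Lemmas

Fix an $\varepsilon$-accurate, $(\alpha,\delta)$-certified mechanism. For given $s$, let
$$Z=\{u:\ \mathbb E_{\mathcal M(\emptyset)}\,p_u(\sigma_u)<1-\lambda\}.$$
Say that $u$ is *guessed* at $H$ if $\mathbb E_{\mathcal M^\circ(H)}\,p_u(\sigma_u)>\lambda e^{-\alpha}$.

**Lemma C.1.** For every $s$, we have $|Z|\le hm/(8g)$. Moreover, group $A$ is harmed at every history in which at least $m/4$ blocks and no members of $A\cup B$ have left.

*Proof.* Every error term in (7) has coefficient at least $\lambda\kappa/(gL)$. By (5), accuracy and (4),
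$$\sum_u\mathbb E_{\mathcal M(\emptyset)}\big[1-p_u(\sigma_u)\big]\le\sum_e\mathbb E_{\mathcal M(\emptyset)}\mathrm{err}_e\le\frac{\varepsilon n\,gL}{\lambda\kappa}\le\frac{h\lambda m}{8g}.$$
Markov's inequality gives the bound on $|Z|$. In the same way,
$$\mathbb E_{\mathcal M(\emptyset)}\,y\le\frac{8\varepsilon n}{\lambda bm}\le\frac\lambda4 .$$

Each departed block lowers the coefficient of $y$ in the total loss by $\lambda b$. At a history $H$ as in the statement, this coefficient is therefore at most $-\lambda bm/8$. Replacing $y$ by $1$ is always feasible, so accuracy gives $\mathbb E_{\mathcal M(H)}(1-y)\le\lambda/4$. Each member of $A$ thus has $\Delta_i\ge(\tau+\lambda)(1-\lambda/2)>\tau$. $\blacksquare$

**Lemma C.2.** If $u\notin Z$ is not guessed at $H$ and its key block has not left, then that block is harmed at $H$.

*Proof.* The original expected loss of the block is at most $3\lambda$. Integrating the certificate over the level sets of $p_u(\sigma_u)$ gives $\mathbb E_{\mathcal M(H)}p_u(\sigma_u)\le\lambda+\delta$. Its expected loss at $H$ is therefore at least $(1-2\lambda)(1-\lambda-\delta)\ge1-\delta-3\lambda$. The increase is at least $1-\delta-6\lambda>\tau$. $\blacksquare$

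**Lemma C.3 (Pruning).** Let $Y\subseteq[m]$ with $|Y|\le hm/(8g)$. There is a set $K\subseteq[m]\setminus Y$ with $|K|\ge m/2$ such that every $D\subseteq K$ with $1\le|D|\le m/4$ has at least $h|D|/(2g)$ neighbors in $K\setminus D$, in the graph $G$.

*Proof.* Let $X\subseteq[m]\setminus Y$ be a largest set with $|X|\le m/2$ and $e(X,[m]\setminus(X\cup Y))\le h|X|/2$. The empty set qualifies. Expansion gives $h|X|\le h|X|/2+g|Y|$, so $|X|\le m/4$. Put $K=[m]\setminus(X\cup Y)$. Then $|K|\ge m/2$.

If a set $D$ as in the statement had $e(D,K\setminus D)\le h|D|/2$, then $X\cup D$ would be a larger qualifying set. Hence $e(D,K\setminus D)>h|D|/2$. Each neighbor accounts for at most $g$ of these edges. $\blacksquare$

A *plan* consists of a root vertex $r$ and disjoint nonempty vertex sets $D_1,\dots,D_T$ of $\Gamma$. Given $s$, a plan defines histories $H_1,\dots,H_{T+1}$. In $H_1$, the requesters of $r$ leave. The history $H_{t+1}$ extends $H_t$ by the departure of the key blocks of $D_t$. These histories need not be cascades.

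Let $D=\bigcup_tD_t$, and let $\partial D$ be the set of vertices outside $D$ with a neighbor in $D$. For $u\in\partial D$, set
$$t(u)=1+\min\{t:\ u\text{ has a neighbor in }D_t\}.$$
Call $u$ *protected* under the plan if it is guessed at $H_{t(u)}$.

**Lemma C.4 (Guessing).** Fix a plan and a set $U\subseteq\partial D$, and let $s$ be uniformly random. Then
$$\Pr[r\text{ is guessed at }H_1]\le\pi,\qquad\Pr[\text{every }u\in U\text{ is protected}]\le\pi^{|U|}.$$

*Proof.* Under any law on $W$, the numbers $\mathbb E\,p_u(a)$, $a\in\mathbb Z_q$, sum to one. At most $e^\alpha/\lambda=\pi q$ of them exceed $\lambda e^{-\alpha}$. So a secret that is uniform given the reference law is guessed with probability at most $\pi$. The history $H_1$ does not depend on $s$, and its reference law does not depend on $s_{(*,r)}$. This proves the first bound.

For the second bound, condition on all shares indexed by $E_v$ with $v\notin U$. Since $D\cap U=\emptyset$, this fixes the key blocks of $D$, and hence all the histories $H_t$. For each $u\in U$, choose a neighbor $v\in D_{t(u)-1}$ and let $e(u)=(v,\sigma_v,u)$. The share $s_{e(u)}$ appears only in the loss of the key block of $v$. That block has left in $H_t$ for every $t\ge t(u)$.

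Condition further on all shares other than $s_{e(u)}$, $u\in U$. The secrets $\sigma_u$, $u\in U$, are now independent and uniform, and each determines $s_{e(u)}$. The reference law at $H_{t(u)}$ depends only on those $\sigma_{u'}$, $u'\in U$, with $t(u')>t(u)$.

Reveal these secrets in order of *decreasing* $t(u)$, breaking ties arbitrarily. Just before $\sigma_u$ is revealed, the reference law at $H_{t(u)}$ is determined, and so is the status of every previously revealed vertex. Thus $u$ is protected with conditional probability at most $\pi$. Multiplying these bounds finishes the proof. $\blacksquare$

### C.4 The Cascade

Take $L=1$. Choose $s$ and the root $r$ independently and uniformly. Apply Lemma C.3 with $Y=Z$ to obtain a set $K$ that depends only on $s$.

Every connected set $D\ni r$ has a *breadth-first plan*, in which $D_t$ consists of the vertices at distance $t-1$ from $r$ in $G[D]$. Consider three events:

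1. $r\in K$.
2. $r$ is not guessed at $H_1$.
3. For every connected $D\ni r$, fewer than $h|D|/(2g)$ vertices are protected under its breadth-first plan.

The first two fail with probabilities at most $1/2$ and $1/5$. For the third, fix $r$. There are at most $g^{2j}$ connected sets of size $j$ containing $r$, since each is traced by a walk of length $2(j-1)$ around a spanning tree. The boundary of such a set has at most $2^{gj}$ subsets. By Lemma C.4 and (3), the third event fails with probability at most
$$\sum_{j\ge1}\big(g^22^g\pi^{h/(2g)}\big)^j\le\frac14 .$$
Since $1/2+1/5+1/4<1$, we can fix $s$ and $r$ for which all three events hold.

Set $D_1=\{r\}$. Given $D_1,\dots,D_t$, and hence $H_{t+1}$, let $D_{t+1}$ consist of the vertices of $K\setminus(D_1\cup\dots\cup D_t)$ that

- have a neighbor in $D_t$ and none in an earlier set, and
- are not guessed at $H_{t+1}$.

Stop when this set is empty. Let $D_T$ be the last nonempty set and $D=\bigcup_{t\le T}D_t$. By events 1 and 2 and Lemma C.2, the key blocks of $D_t$ are harmed at $H_t$ for every $t\le T$. Hence $H_{T+1}$ is a $k$-cascade.

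By construction, $(r;D_1,\dots,D_T)$ is the breadth-first plan of $D$. Every $u\in K\cap\partial D$ is protected under this plan, since otherwise it would have been placed in $D_{t(u)}$. If $|D|\le m/4$, Lemma C.3 gives at least $h|D|/(2g)$ such vertices, contradicting event 3.

So more than $m/4$ blocks have left. By Lemma C.1, group $A$ is harmed at $H_{T+1}$, and we append its departure. By (6), at most $(\tau/(1+\tau)+\gamma)n$ clients remain. $\blacksquare$

## D Proof of Theorem 5.5

Use the construction of Appendix C with $L=\lceil\log_2n\rceil$. Call $\{v\}\times[L]$ the *fiber* over $v\in[m]$. Choose $s$ and a vertex $r$ of $\Gamma$ independently and uniformly. Obtain $K$ by applying Lemma C.3 to the projection of $Z$ to $[m]$. Consider three events:

1. $r$ lies in a fiber over $K$.
2. $r$ is not guessed at $H_1$.
3. Under every plan with root $r$ and $D\neq\emptyset$, fewer than $h|D|/(2g)$ fibers consist entirely of protected vertices.

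For fixed $r$, there are at most $(Mj)^j\le n^{2j}\le4^{Lj}$ plans with $|D|=j$. For each, at most $gj$ fibers meet $\partial D$. By Lemma C.4 and (3), the third event fails with probability at most
$$\sum_{j\ge1}\big(4^L2^g\pi^{Lh/(2g)}\big)^j\le\sum_{j\ge1}5^{-Lj}\le\frac14 .$$
As before, we can fix $s$ and $r$ for which all three events hold.

Build a plan as follows, starting at $H_1$. If $A$ is harmed at $H_t$, stop. Otherwise, consider every fiber over $K$ that has not been used and contains a vertex whose key block is harmed at $H_t$. Select one such vertex from each of these fibers, and mark the fibers as used. The selected vertices form $D_t$. Stop if there are none.

Suppose the process stops with $A$ unharmed. Events 1 and 2 and Lemma C.2 show that $D\neq\emptyset$, and Lemma C.1 gives $|D|<m/4$. The set $D$ projects injectively into $K$. By Lemma C.3, at least $h|D|/(2g)$ unused fibers over $K$ lie in $\partial D$. No key block in these fibers was harmed at any history of the plan. By Lemma C.2, all their vertices are protected. This contradicts event 3.

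The process therefore stops at the first history at which $A$ is harmed. Give tolerance $\tau$ to $A$ and to the key blocks of $D$. Give tolerance $1$, which is never exceeded, to all other clients. A key block of $D_t$ is first harmed at $H_t$, since otherwise its fiber would have been used earlier. The threshold dynamics thus reproduce the histories of the plan, and then $A$ leaves. Inequality (6) completes the proof. $\blacksquare$

## E Proof of Proposition 5.6

Let $w^*$ minimize $F_{\mathcal N}$, and let $w_R$ minimize $F_R$. Write $J=\mathcal N\setminus R$ and $P=|J|/n$. If $P\le\varepsilon/2$, publish $w^*$ with probability $1-\tau$ and $w_R$ with probability $\tau$. Otherwise publish $w_R$.

With the point mass at $w_R$ as reference, this mechanism is $(0,1-\tau)$-certified. For $0<P\le\varepsilon/2$, optimality of $w^*$ gives
$$(1-P)\big(F_R(w^*)-F_R(w_R)\big)\le P\big(F_J(w_R)-F_J(w^*)\big)\le P .$$
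Hence $V\le P/(1-P)\le\varepsilon$, and $V=0$ in the other cases. After at most $\varepsilon n/2$ departures, $\Delta_i=\tau(f_i(w_R)-f_i(w^*))\le\tau$, so no client is harmed. $\blacksquare$

## F Compensation and Fairness Analysis

### F.1 Proof of Theorem 6.1

The mechanism uses only the remaining losses, so it is exact. The function $\phi(z)=z+\varepsilon z^2$ satisfies $z\le\phi(z)\le z+\varepsilon$ on $[0,1]$, which gives accuracy.

Let $w,w'$ be the models before and after the request, and let $a_i=f_i(w)$ and $\Delta_i=f_i(w')-a_i$. For $0<t\le1$, convexity of $f_i$ and monotonicity of $\phi$ give
$$\sum_{i\in\mathcal N}\phi(a_i)\le\sum_{i\in\mathcal N}\phi\big(f_i((1-t)w+tw')\big)\le\sum_{i\in\mathcal N}\phi(a_i+t\Delta_i).$$
Differentiate at $t=0$, and argue in the same way from $w'$ for the remaining clients. We obtain
$$\sum_{i\in\mathcal N}\phi'(a_i)\Delta_i\ge0,\qquad\sum_{i\notin J}\phi'(a_i+\Delta_i)\Delta_i\le0 .$$
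Subtracting, and using $\varepsilon\le1/2$,
$$2\varepsilon\sum_{i\notin J}\Delta_i^2\le\sum_{j\in J}\phi'(a_j)\Delta_j\le\sum_{j\in J}(1+a_j)(1-a_j)\le k .$$

The payment bound follows from $(z-\tau)_+\le z^2/(4\tau)$ and $|\Delta_i|\le1$. The mean absolute deviation $Q$ is at most the root mean square of the $\Delta_i$, and $n-k\ge n/2$. This gives the bound on $Q$. Finally, $F_{\mathcal N}=(1-P)F_{\mathcal N\setminus J}+PF_J$ with $P\le k/n$, so $S\le\varepsilon+k/n$. $\blacksquare$

### F.2 Proof of Theorem 6.2

The parameters in this proof are local to it. Put $\kappa=\min\{k,\lfloor n/4\rfloor\}$, so that $\kappa\ge k/4$. By (1), $\varepsilon n/\kappa\le\min\{n,4d\}/C$. Clients not mentioned below have loss zero.

**Part 1.** Set
$$\lambda=\frac{1-\tau-\delta}3,\qquad q=\lceil e^\alpha/\lambda\rceil,\qquad m=\Big\lceil\frac{\varepsilon n}{\lambda\kappa}\Big\rceil,\qquad b=\Big\lfloor\frac n{2mq}\Big\rfloor .$$
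For large $C$, we have $m\kappa\le n/2$ and $mq\le\min\{d,n/2\}$. A model consists of probability vectors $p_1,\dots,p_m$ on $\mathbb Z_q$. Given $s\in\mathbb Z_q^m$, each $u\in[m]$ has $\kappa$ requesters with loss $1-p_u(s_u)$. Each pair $(u,a)$ has a block of $b$ clients with loss $1-p_u(a)$. The total loss of the blocks is constant.

Choose $s$ and $r\in[m]$ uniformly, and let the requesters of $r$ leave. By accuracy, the original loss of block $(r,s_r)$ averages at most $\varepsilon n/(m\kappa)\le\lambda$. The reference law after the request is independent of $s_r$. The new loss of that block therefore averages at least $1-e^\alpha/q-\delta\ge1-\lambda-\delta$.

For some $s$ and $r$, its loss thus rises by at least $1-\delta-2\lambda=\tau+\lambda$. For this instance and request,
$$\mathrm{Pay}\ge\lambda b\ge\frac{\lambda n}{4mq}\ge\frac\lambda{8q}\min\Big\{n,\frac{\lambda\kappa}\varepsilon\Big\}.$$

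**Part 2.** Let $m$ be the least power of two with $m\ge\max\{1,256\varepsilon n/\kappa\}$, and let $b=\lfloor n/(4m)\rfloor$. For large $C$, we have $m\kappa\le n/2$, $2m\le d$ and $4m\le n$. Let $\Psi$ be an $m\times m$ Hadamard matrix and, with $\operatorname{sign}(0)=1$, set
$$W=\operatorname{conv}\{(x,\operatorname{sign}(\Psi x)):x\in\{\pm1\}^m\}.$$
Write models as $(x,z)$. Given $s\in\{\pm1\}^m$, each $j\in[m]$ has $\kappa$ requesters with loss $(1-s_jx_j)/2$. Each $i\in[m]$ has $b$ pairs of clients with losses $(1+z_i)/2$ and $(1-z_i)/2$.

The total loss is a constant plus $\frac\kappa2\|s-x\|_1$. By accuracy, the mean $(\bar x,\bar z)$ of the original model satisfies $\|s-\bar x\|_1\le m/128$. At each generating point $(x,z)$ of $W$,
$$\langle\Psi s,z\rangle\ge\|\Psi s\|_1-2\|\Psi(s-x)\|_1\ge\|\Psi s\|_1-2m\sqrt{2\|s-x\|_1}.$$
Here we used $\|\Psi v\|_1\le m\|v\|_2$ and $\|s-x\|_2^2=2\|s-x\|_1$. The function $\|s-x\|_1$ is affine on $W$ and the square root is concave. Hence the inequality between the outer terms extends to all of $W$.

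For uniform $s$, Khintchine's inequality $\mathbb E|s_1+\dots+s_m|\ge\sqrt{m/3}$ applies to every row of $\Psi$. It gives
$$\mathbb E_s\langle\Psi s,\bar z\rangle\ge\Big(\frac1{\sqrt3}-\frac14\Big)m^{3/2}\ge\frac{m^{3/2}}4 .$$
Let $z^j$ be the mean of $z$ after the requesters of $j$ leave. By exactness, it does not depend on $s_j$. Writing $\Psi_j$ for the $j$th column,
$$\frac{m^{3/2}}4\le\sum_j\mathbb E_s\big[s_j\langle\Psi_j,\bar z-z^j\rangle\big]\le\sum_j\mathbb E_s\|\bar z-z^j\|_1 .$$
So $\|\bar z-z^j\|_1\ge\sqrt m/4$ for some $s$ and $j$.

For this request, the two clients in a pair at $i$ have opposite loss changes. Whatever the value of $\bar\Delta$, they contribute at least $|\bar z_i-z_i^j|$ to the sum defining $Q$. Therefore
$$Q\ge\frac{b\sqrt m}{4n}\ge\frac1{32\sqrt m}.$$
Since $m\le\max\{1,2048\,\varepsilon n/k\}$, the claim follows. $\blacksquare$

## G Broader Impact and Limitations

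An operator of a high-dimensional federation cannot guarantee accuracy, certified forgetting and retention from convexity alone. Such a guarantee needs payments or further assumptions on the data.

*Limitations.* The lower bounds are worst-case, their constants are large, and we report no experiments. They do not apply to well-conditioned problems. For $\mu$-strongly convex, $\Lambda$-Lipschitz losses, retraining changes each loss by $O(\Lambda^2k/(\mu n))$ in any dimension [22]. Our clients react to expected losses and do not plan ahead. Theorem 5.3 lets harmed clients choose whether to leave, and Theorem 5.5 uses private tolerances. Neither covers the case in which all clients share one known tolerance and are obliged to leave immediately. In that case a server could try to record deleted data in its choice of whom to expel.
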